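\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}\hskip1pt}
\newcommand{\eqdist}{\overset{\mathcal{L}}{=}}

\begin{document}

\title{\Large\textbf{A Short Proof of the Cumulant Generalization of P\'olya's Characterization of the Normal Distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bagyan and Richards (2026) extended P\'olya's characterization of the normal distribution to a functional equation that is indexed by the partitions of $\{1,\ldots,n\}$ and carries the weights of a joint cumulant. They proved that a solution with an analytic characteristic function is symmetric, and that it is normal if its even moments up to order $2n-2$ are those of a centered normal distribution. The equation involves $n$ independent, non-trivial random coefficients with finite moments of all orders.

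We give a short proof of this theorem under the same hypotheses. The mean value theorem shows that the first moment at which two solutions differ must have order $2,4,\ldots,$ or $2n-2$. Symmetry follows by comparing a solution with its reflection, and normality by comparing it with a normal distribution. The method also gives short proofs of the other three theorems of Bagyan and Richards.

\smallskip
\noindent
{\em Keywords and phrases}: Cumulants; mean value theorem; method of moments; normal distribution; set-partitions.
\end{abstract}

\section{Introduction}
\label{sec_intro}

A theorem of P\'olya \cite{Polya} identifies the centered normal distributions as the only ones with finite variance for which two independent observations satisfy $X_1+X_2 \eqdist \sqrt2\,X_1$. Accounts of its many extensions, including those to linear forms with random coefficients, are given by Bryc \cite{Bryc} and by Kakosyan, \textit{et al.}~\cite{KKM}.

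Bagyan and Richards \cite{BR} recently found an extension in which a linear form with random coefficients is attached to every partition of $\{1,\ldots,n\}$. The characteristic functions of these forms are combined with the weights that express a joint cumulant in terms of moments, and the combination is required to vanish. Their main result, stated below as Theorem \ref{thm_main}, deduces symmetry from this equation under analyticity and moment assumptions, and deduces normality under $n-2$ further conditions on the even moments.

The only earlier proof known to us is the one in \cite{BR}, which treats odd and even moments separately. For the odd moments, an identity for Stirling numbers converts a sum over partitions into a sum over subsets, whose sign is found from an $n$-fold singular integral. For the even moments, a recurrence relation among the Maclaurin coefficients is computed explicitly, reduced by another combinatorial lemma, and solved by a second induction. We shall replace both arguments by a single comparison of two solutions.

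To see the idea, take $n=3$ and let all the random coefficients equal $1$. The equation for the characteristic function $\psi(\cdot)$ is then
$$
\psi(\sqrt3\,t)-3\psi(\sqrt2\,t)\psi(t)+2\psi(t)^3=0 .
$$
Suppose that the Maclaurin series of two solutions first differ in the term of order $k$, by $d\,t^k$. When the two equations are subtracted, the coefficient of $t^k$ is
$$
d\,\big(3^{k/2}-3\cdot 2^{k/2}+3\big),
$$
and among the positive integers this vanishes only for $k=2$ and $k=4$. Hence an analytic solution is determined by its second and fourth moments. In particular it coincides with its reflection, and it is normal if those two moments are the moments of a centered normal distribution. For general $n$ and random coefficients, the factor in parentheses becomes the expectation of a sum over partitions. A one-step recursion in $n$ and the mean value theorem give the sign of that sum for every $k$, odd or even.

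Several of the ingredients have a history. The study of identically distributed linear forms when all moments are finite goes back to Marcinkiewicz \cite{Marcinkiewicz}. Proving a characterization by comparison with a known solution is a standard strategy; see \cite{KKM} and Klebanov \cite{Klebanov}. The sum over partitions just mentioned occurs, for odd $k$, in \cite[Eq.~(2.22)]{BR}. It is an iterated finite difference \cite[Lemma 2.4]{BR}, and the relation between the signs of such differences and of derivatives is classical; see Ressel \cite{Ressel}, and the account of Popoviciu's inequality by Niculescu and Sra \cite[Section 3]{NS}. The familiar device of inserting $n$ into a partition of $\{1,\ldots,n-1\}$ is also used in \cite[Lemma 2.6]{BR}. What we add is the observation that the same sum controls the even moments, so that no recurrence for the coefficients has to be computed, together with the direct derivation of its sign.

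The article is arranged in the following way. Section \ref{sec_main} contains the statement and the entire proof of the main theorem. Sections \ref{sec_second} and \ref{sec_other}, on which that proof does not depend, apply the method to the remaining three theorems of \cite{BR}. Section \ref{sec_conclusions} records which hypotheses can be weakened.

\section{The cumulant generalization of P\'olya's characterization}
\label{sec_main}

Write $\Pi_n$ for the set of partitions of $\{1,\ldots,n\}$ and $|\nu|$ for the number of blocks of $\nu\in\Pi_n$, and put
$$
\mu_\nu=(-1)^{|\nu|-1}(|\nu|-1)! .
$$
Given random variables $X_1,\ldots,X_n$ and a random vector $R=(R_1,\ldots,R_n)$, define
$$
\|R_B\|=\Big(\sum_{m\in B}R_m^2\Big)^{1/2},\qquad
W_\nu=\sum_{B\in\nu}\|R_B\|\,X_{\min(B)} .
$$
A random variable is \textit{non-trivial} if it is non-zero with positive probability. A characteristic function $\psi(\cdot)$ is \textit{analytic} if it is the sum of a power series near $0$, in which case all moments are finite. It is \textit{symmetric} if it is an even function. When the characteristic function of $X_1$ has both properties we write, for $t$ near $0$,
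\begin{equation}
\label{eq_series}
\psi(t)=\sum_{j=0}^\infty a_j\frac{t^{2j}}{j!},
\qquad\text{where}\quad \frac{a_j}{j!}=(-1)^j\,\frac{\E(X_1^{2j})}{(2j)!}.
\end{equation}

\begin{theorem}[Bagyan and Richards {\cite[Theorem 2.1]{BR}}]
\label{thm_main}
Fix $n\ge2$, and consider mutually independent random variables $X_1,\ldots,X_n,R_1,\ldots,R_n$. Assume that the $X_m$ share an analytic characteristic function $\psi(\cdot)$, and that each $R_m$ is non-trivial and has finite moments of all orders. Then the equation
\begin{equation}
\label{eq_main}
\sum_{\nu\in\Pi_n}\mu_\nu\E\exp(\ii tW_\nu)=0,\qquad t\in\R,
\end{equation}
has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item It holds whenever $X_1$ is normal with mean $0$.
\item It implies that $\psi(\cdot)$ is symmetric.
\item Together with the conditions $a_j=a_1^j$, $j=2,\ldots,n-1$, it implies that $X_1$ is normal with mean $0$ and variance $-2a_1$.
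\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem_facts}
We use two textbook facts; see Billingsley \cite[Section 26 and Theorem 30.1]{Billingsley}. First, if $\E|W|^k<\infty$ then the characteristic function of $W$ has $k$th derivative $\ii^k\E(W^k)$ at $0$. This applies to each $W_\nu$ for every $k$. Second, a distribution whose moments $m_k$ are finite, and for which $\sum_k m_kt^k/k!$ has a positive radius of convergence, is the only distribution with those moments. This applies whenever the characteristic function is analytic.
\end{remark}

\subsection{Preliminaries}

For $u_1,\ldots,u_n\ge0$ and a function $g:[0,\infty)\to\R$, put
$$
u(B)=\sum_{m\in B}u_m,\qquad
S_n(g)=\sum_{\nu\in\Pi_n}\mu_\nu\sum_{B\in\nu}g\big(u(B)\big).
$$

\begin{lemma}
\label{lem_mvt}
Let $g$ be continuous on $[0,\infty)$ and infinitely differentiable on $(0,\infty)$, with $g(0)=0$. For each $n\ge1$ and $u_1,\ldots,u_n\ge0$, there exists $\xi>0$ such that
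$$
S_n(g)=u_1\cdots u_n\,g^{(n)}(\xi).
$$
\end{lemma}

\begin{proof}
Since $S_1(g)=g(u_1)-g(0)$, the case $n=1$ is the mean value theorem. Let $n\ge2$, and note that
$$
h(x)=g(x+u_n)-g(x)-g(u_n)
$$
satisfies the same hypotheses as $g$.

Each partition in $\Pi_n$ is obtained from exactly one $\omega\in\Pi_{n-1}$ by inserting $n$. Making $\{n\}$ a new block gives the weight $-|\omega|\mu_\omega$; call the corresponding inner sum $s$. Placing $n$ instead in a block $C\in\omega$ gives the weight $\mu_\omega$ and the inner sum $s+h(u(C))$. There are $|\omega|$ choices of $C$, so the terms in $s$ cancel and $\omega$ contributes $\mu_\omega\sum_{C\in\omega}h(u(C))$. Hence, by induction, there exists $\eta>0$ such that
$$
S_n(g)=S_{n-1}(h)=u_1\cdots u_{n-1}\big[g^{(n-1)}(\eta+u_n)-g^{(n-1)}(\eta)\big].
$$
The mean value theorem, applied to the bracket, completes the proof.
\end{proof}

Fix $n$ and $R$ as in Theorem \ref{thm_main}. We call a distribution a \textit{solution} if all its moments are finite and \eqref{eq_main} holds when $X_1,\ldots,X_n$ are drawn from it, independently of each other and of $R$.

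\begin{lemma}
\label{lem_unique}
Two solutions with the same moments of orders $2,4,\ldots,2n-2$ have the same moments of all orders.
\end{lemma}

\begin{proof}
Let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ be drawn from the two solutions, and let $W_\nu$ and $W'_\nu$ be the corresponding linear forms. Suppose that the moments first differ at order $k\ge1$.

In the expansion of $W_\nu^k$, every term other than the pure powers $\|R_B\|^kX_{\min(B)}^k$ contains each $X_m$ to a power less than $k$. By independence, the expectation of such a term is unchanged when the $X_m$ are replaced by the $Y_m$. Therefore
\begin{equation}
\label{eq_difference}
\E(W_\nu^k)-\E\big((W'_\nu)^k\big)=\big[\E(X_1^k)-\E(Y_1^k)\big]\,\E\sum_{B\in\nu}\|R_B\|^k .
\end{equation}
Multiply by $\mu_\nu$ and sum over $\nu$. The left-hand side becomes $0$, as we see by differentiating \eqref{eq_main} $k$ times at $t=0$. Thus $\E(D)=0$, where
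$$
D=\sum_{\nu\in\Pi_n}\mu_\nu\sum_{B\in\nu}\|R_B\|^k .
$$

Now put $p=k/2$, and apply Lemma \ref{lem_mvt} with $g(x)=x^p$ and $u_m=R_m^2$. For each value of $R$ there is a $\xi>0$ such that
$$
D=p(p-1)\cdots(p-n+1)\,R_1^2\cdots R_n^2\,\xi^{p-n}.
$$
By hypothesis $p\notin\{0,1,\ldots,n-1\}$. So $D$ has a fixed, non-zero sign on the event $\{R_1\cdots R_n\ne0\}$ and vanishes elsewhere. That event has positive probability because the $R_m$ are independent and non-trivial. Hence $\E(D)\neq0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

\noindent
\textbf{Proof of (i)}: If $X_1$ is normal with mean $0$ and variance $\sigma^2$ then, given $R$, every $W_\nu$ is normal with mean $0$ and variance $\sigma^2(R_1^2+\cdots+R_n^2)$. So all the $W_\nu$ have the same characteristic function. Lemma \ref{lem_mvt} with $g(x)=x$ and $u_1=\cdots=u_n=1$ gives $\sum_\nu\mu_\nu=0$, and \eqref{eq_main} follows. \qed

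\medskip
\noindent
\textbf{Proof of (ii)}: Replacing $t$ by $-t$ in \eqref{eq_main} shows that the distribution of $-X_1$ is also a solution. It has the same even moments as $X_1$, hence the same moments of all orders by Lemma \ref{lem_unique}. By Remark \ref{rem_facts}, $X_1\eqdist-X_1$. \qed

\medskip
\noindent
\textbf{Proof of (iii)}: The centered normal distribution with variance $-2a_1=\E(X_1^2)$ is a solution, by (i). Its characteristic function is $\sum_ja_1^jt^{2j}/j!$, so by \eqref{eq_series} it has the same moments of orders $2,4,\ldots,2n-2$ as $X_1$. By Lemma \ref{lem_unique} and Remark \ref{rem_facts}, it is the distribution of $X_1$. \qed

\section{A second generalization of P\'olya's characterization}
\label{sec_second}

The identity \eqref{eq_difference} does not involve the weights $\mu_\nu$, so it can be used with other weights. The second family considered in \cite{BR} is
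$$
c_\nu=(-1)^{|\nu|-1}\prod_{B\in\nu}(|B|-1)! ,
$$
and for it no conditions on $a_2,\ldots,a_{n-1}$ are needed.

\begin{theorem}[{\cite[Theorem 3.2]{BR}}]
\label{thm_second}
Under the hypotheses of Theorem \ref{thm_main}, the equation
\begin{equation}
\label{eq_second}
\sum_{\nu\in\Pi_n}c_\nu\E\exp(\ii tW_\nu)=0,\qquad t\in\R,
\end{equation}
holds if and only if $X_1$ is normal with mean $0$.
\end{theorem}

\subsection{Preliminaries}

The next lemma is contained in \cite[Lemma 3.5]{BR}. We follow the proof given there, using the sign of a permutation in place of Stirling numbers.

\begin{lemma}
\label{lem_second}
For $n\ge2$, $p>0$, and $u_1,\ldots,u_n\ge0$, let $G_p=\sum_{\nu\in\Pi_n}c_\nu\sum_{B\in\nu}u(B)^p$. Then $G_1=0$ and $(p-1)G_p\ge0$. The inequality is strict if $p\ne1$ and all $u_m>0$.
\end{lemma}

\begin{proof}
A block $B$ supports $(|B|-1)!$ cycles. Hence, for non-empty $A\subseteq\{1,\ldots,n\}$, the coefficient of $u(A)^p$ in $G_p$ is $(|A|-1)!\sum_\sigma(-1)^{\mathrm{cyc}(\sigma)}$, where $\sigma$ runs over the permutations of the complement of $A$ and $\mathrm{cyc}(\sigma)$ is the number of cycles. Since $(-1)^{\mathrm{cyc}(\sigma)}=(-1)^{n-|A|}\operatorname{sgn}(\sigma)$, the sum over $\sigma$ equals $1$, $-1$, or $0$ according as $|A|=n$, $|A|=n-1$, or $|A|\le n-2$.

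We may assume that $s=u_1+\cdots+u_n>0$. The numbers $q_m=1-u_m/s$ lie in $[0,1]$ and have sum $n-1$, so
$$
G_p=(n-1)!\,s^p-(n-2)!\sum_{m=1}^n(s-u_m)^p=(n-2)!\,s^p\sum_{m=1}^n(q_m-q_m^p).
$$
All the assertions follow, since $0<q_m<1$ when $u_1,\ldots,u_n>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_second}}

The identity $G_1=0$ gives $\sum_\nu c_\nu=0$. As in the proof of Theorem \ref{thm_main}(i), every centered normal distribution therefore satisfies \eqref{eq_second}.

Conversely, assume \eqref{eq_second}, and let $Y_1$ be centered normal with $\E(Y_1^2)=\E(X_1^2)$. Suppose that the moments of $X_1$ and $Y_1$ first differ at order $k$; then $k\ne2$. Multiplying \eqref{eq_difference} by $c_\nu$ and summing, we obtain $\E(G_{k/2})=0$, where $u_m=R_m^2$. This contradicts Lemma \ref{lem_second}. So all moments agree, and $X_1\eqdist Y_1$. \qed

\section{Characterizations of contaminated normal and exponential distributions}
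\label{sec_other}

For $a\le0$, let $\alpha$ and $\beta$ be the complex numbers $a\pm(a^2-1)^{1/2}$. The Chebyshev polynomials of the first kind satisfy $T_j(a)=\frac12(\alpha^j+\beta^j)$, so that
\begin{equation}
\label{eq_fa}
f_a(v):=\tfrac12\big(e^{\alpha v}+e^{\beta v}\big)=\sum_{j=0}^\infty T_j(a)\frac{v^j}{j!},\qquad v\in\R .
\end{equation}
The function $f_a$ is real-valued, and $|f_a|\le1$ on $[0,\infty)$ because $\alpha$ and $\beta$ have nonpositive real parts. If $a\le-1$ then $\alpha,\beta<0$, and $f_a(t^2)$ is the characteristic function of the equal mixture of the centered normal distributions with variances $-2\alpha$ and $-2\beta$. We denote this mixture by $N_a$.

\begin{theorem}[{\cite[Theorem 4.1]{BR}}]
\label{thm_contaminated}
Assume the hypotheses of Theorem \ref{thm_main}, with $n\ge3$ odd. For each $a\le-1$, the distribution $N_a$ satisfies \eqref{eq_main}. Conversely, suppose that \eqref{eq_main} holds, so that $\psi(\cdot)$ is symmetric, and that $a_j=T_j(a_1)$ for $j=2,\ldots,n-1$. Then $a_1\le-1$ and $X_1$ has the distribution $N_{a_1}$.
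\end{theorem}

The next result is \cite[Theorem 5.1]{BR}, except that we omit the geometric bound imposed there on the Maclaurin coefficients, and we assume finite moments in place of exponential moments for the $R_m$. We write $R(B)=\sum_{m\in B}R_m$.

\begin{theorem}
\label{thm_exponential}
Fix $n\ge2$, and consider mutually independent, nonnegative random variables $X_1,\ldots,X_n,R_1,\ldots,R_n$. Assume that each $R_m$ is non-trivial and has finite moments of all orders, and that the $X_m$ share a survival function $\bar F(t)=\Prob(X_1\ge t)$ that equals $\sum_{j\ge0}b_jt^j/j!$ for all $t\ge0$. Then $X_1$ is exponentially distributed if and only if $b_j=b_1^j$ for $j=2,\ldots,n-1$ and
\begin{equation}
\label{eq_exponential}
\sum_{\nu\in\Pi_n}\mu_\nu\Prob\big(X_{\min(B)}\ge tR(B)\text{ for all }B\in\nu\big)=0,\qquad t\ge0 .
\end{equation}
\end{theorem}

\subsection{Preliminaries}

Here the functions to be compared need not be characteristic functions, so we require a variant of Lemma \ref{lem_unique}.

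\begin{lemma}
\label{lem_functions}
Let $U_1,\ldots,U_n\ge0$ have finite moments of all orders, with $\Prob(U_1\cdots U_n>0)>0$. Let $f,\tilde f:[0,\infty)\to[-1,1]$ be continuous functions that are given near $0$ by power series with constant term $1$. Suppose that
\begin{equation}
\label{eq_functional}
\E\sum_{\nu\in\Pi_n}\mu_\nu\prod_{B\in\nu}f\big(vU(B)\big)=0,\qquad v\ge0,
\end{equation}
and that the same holds for $\tilde f$. If the two series agree up to order $n-1$ then they are identical.
\end{lemma}

\begin{proof}
Otherwise $v^{-k}\big(f(v)-\tilde f(v)\big)\to d$ as $v\downarrow0$, for some $k\ge n$ and $d\ne0$. This quotient is bounded in absolute value on $(0,\infty)$, say by $K$. Replacing $f$ by $\tilde f$ one factor at a time, we see that
$$
v^{-k}\bigg[\prod_{B\in\nu}f\big(vU(B)\big)-\prod_{B\in\nu}\tilde f\big(vU(B)\big)\bigg]
$$
is at most $K\sum_{B\in\nu}U(B)^k$ in absolute value, and tends to $d\sum_{B\in\nu}U(B)^k$ as $v\downarrow0$. By \eqref{eq_functional} and dominated convergence, $\sum_\nu\mu_\nu\sum_{B\in\nu}U(B)^k$ has expectation $0$. But by Lemma \ref{lem_mvt} with $g(x)=x^k$, this sum is nonnegative, and it is positive when $U_1\cdots U_n>0$. This is a contradiction.
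\end{proof}

\subsection{Proof of Theorem \ref{thm_contaminated}}

For symmetric $\psi(\cdot)$, conditioning on $R$ shows that \eqref{eq_main} is equivalent to \eqref{eq_functional} with $f(v)=\psi(v^{1/2})$ and $U_m=R_m^2$.

We check, by the argument of \cite[Section 4]{BR}, that $f_a$ satisfies \eqref{eq_functional} for every $a\le0$. The joint cumulant $\kappa(Z_1,\ldots,Z_n)=\sum_\nu\mu_\nu\prod_{B\in\nu}\E\prod_{m\in B}Z_m$ of bounded random variables is multilinear and, for $n\ge2$, unchanged by the addition of constants \cite[Chapter 2]{McCullagh}. These properties extend by multilinearity to complex-valued variables. Fix $v,u_1,\ldots,u_n\ge0$, let $V$ be uniform on $\{-1,1\}$, and let $Z_m$ equal $e^{\alpha vu_m}$ if $V=1$ and $e^{\beta vu_m}$ if $V=-1$. Each $Z_m$ is an affine function of $V$, so
$$
\sum_{\nu\in\Pi_n}\mu_\nu\prod_{B\in\nu}f_a\big(vu(B)\big)=\kappa(Z_1,\ldots,Z_n)
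$$
is a multiple of $\kappa(V,\ldots,V)$. The latter is $0$, because $n$ is odd and so every partition has a block of odd size. Thus $f_a$ satisfies \eqref{eq_functional}, which proves the first assertion.

For the converse, Lemma \ref{lem_functions} with $\tilde f=f_{a_1}$ gives $a_j=T_j(a_1)$ for all $j$. By \eqref{eq_series}, \eqref{eq_fa}, and monotone convergence, $\E\cosh(sX_1)=f_{a_1}(-s^2)$ for all real $s$. If $-1<a_1\le0$ then the right-hand side equals $e^{-a_1s^2}\cos\big((1-a_1^2)^{1/2}s^2\big)$ and takes negative values, which is impossible. So $a_1\le-1$. Then $X_1$ has the moments of $N_{a_1}$, and Remark \ref{rem_facts} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm_exponential}}

Conditioning on $R$ turns \eqref{eq_exponential} into \eqref{eq_functional} with $f=\bar F$ and $U_m=R_m$. For $b\le0$, the function $e^{bv}$ satisfies \eqref{eq_functional}, since its product over the blocks does not depend on $\nu$ and $\sum_\nu\mu_\nu=0$. So the stated conditions are necessary.

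Conversely, $b_1\le0$ because $\bar F$ is nonincreasing. Lemma \ref{lem_functions} with $\tilde f(v)=e^{b_1v}$ gives $b_j=b_1^j$ for all $j$, hence $\bar F(t)=e^{b_1t}$ for all $t\ge0$. Finally, $b_1<0$ because $\bar F(t)\to0$ as $t\to\infty$. \qed

\section{Concluding remarks and open problems}
\label{sec_conclusions}

The independence of $R_1,\ldots,R_n$ from one another was used only to ensure that $\Prob(R_1\cdots R_n\ne0)>0$. All four theorems therefore remain valid for dependent coefficients with this property, provided that the vector $R$ is independent of $(X_1,\ldots,X_n)$ and the other hypotheses are retained.

In Sections \ref{sec_main} and \ref{sec_second}, analyticity served only to provide finite moments and to pass from equal moments to equal distributions. The normal distribution is itself determined by its moments. So in Theorem \ref{thm_main}(iii) and Theorem \ref{thm_second} it suffices that $X_1$ have finite moments of all orders, with $a_j$ defined by the second formula in \eqref{eq_series}. Under that weaker assumption, the proof of Theorem \ref{thm_main}(ii) still shows that all odd moments vanish.

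Our argument leaves two questions unanswered. One is whether every solution of \eqref{eq_main} with finite moments of all orders is symmetric. The other is whether Theorem \ref{thm_main}(iii) remains true for all $n$ when only $\E(X_1^{2n-2})<\infty$ is assumed of $X_1$.

\end{document}
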